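# Time-Varying Dynamic Bayesian Networks with Recurring Themes: Recovery without Temporal Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for learning a time-varying network from one time series usually assume that it changes smoothly or rarely. We replace this assumption by a bound on the nuclear norm of the sequence of networks. The bound holds for arbitrary mixtures of a few unknown "themes" and allows complete rewiring at every step. Consider a stable linear model with well-conditioned Gaussian noise, $p$ nodes, at most $s$ parents per node and $T$ time points. For bounded nuclear norm, we prove that the mean squared error per node can be driven to zero if and only if $p\to\infty$ and $T/(s\log(ep/s))\to\infty$. A polynomial-time algorithm reaches this threshold without an initial guess, by learning its smoothing kernel from the data. If the nonzero singular values of the sequence are bounded below, a refinement attains the error $s\log p/T+1/p$, which is minimax optimal for $s\le p^{1-c}$. If the network switches among frequent, well-separated themes and $p\gg\log T$, the active theme is identified exactly at every time point.

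## 1 Introduction

Regulatory and neural networks rewire while they are being observed. Song, Kolar and Xing [1] introduced time-varying dynamic Bayesian networks (TV-DBNs) in order to reconstruct such a network at each individual time point. Their biological motivation was a system governed by several themes that come and go stochastically. Their estimator, however, pools observations that are adjacent in time, so it cannot resolve changes that are faster than its bandwidth. This leaves a basic question open. If the network may change completely at every step, can it still be recovered efficiently from a series no longer than a static network would need?

Later work has not answered this question. Kernel methods [2, 3] need smoothness, and change point methods [4] need long segments. The EM analysis of high-dimensional Markov-switching autoregressions [5] assumes a starting point near the truth. Algorithms for mixtures of linear dynamical systems [6, 7] are given separate trajectories, each from a single regime, and use sample sizes polynomial in the dimension. Low-rank models of the network sequence were proposed in [8] and are fitted by nonconvex optimization.

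There are also reasons to expect a computational obstacle. Under hidden switching, the regression for one node is a mixture of sparse regressions. For that problem, reductions and low-degree calculations suggest that efficient algorithms need about $s^2$ samples [9, 10]. Simply adding $\ell_1$ and nuclear norm penalties is known to be suboptimal for jointly sparse and low-rank parameters [11].

We answer the question affirmatively for sparse, stable, linear Gaussian TV-DBNs whose network sequence has bounded nuclear norm. Our method has three properties. (*i*) It reaches any fixed accuracy in polynomial time from $O(s\log(ep/s))$ time points, once $p$ exceeds a constant. Both requirements are necessary. (*ii*) If $p\gg\log T$, it is accurate at every time point whose network approximately recurs a constant fraction of the time. (*iii*) If the nonzero singular values of the sequence are bounded below, it attains the static lasso rate plus an unavoidable $1/p$. To our knowledge, these are the first initialization-free, polynomial-time guarantees for arbitrary hidden switching at this sample size. Errors are averaged over nodes, so the results concern system-wide rewiring, not changes confined to a few nodes.

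Several ingredients are borrowed. Squared inner products have been used to compare covariances [12], to cluster Gaussian data [13] and to estimate learnability [14]. Our denoising step and our use of an operator norm approximation follow ideas in [15, 16]. Fitting lag-one moment equations follows [17, 2], and our analysis of stationary points follows the approach of [18].

## 2 Preliminary

We observe $X^0,\dots,X^T\in\mathbb R^p$ generated by

$$X^0=\xi^0,\qquad X^t=A^tX^{t-1}+\xi^t,\qquad \xi^t\sim\mathcal N(0,\Omega^t)\ \text{independently}.\tag{1}$$

The matrices $A^t$ and $\Omega^t$ are unknown and deterministic. Random switching that is independent of the noise is covered by conditioning. The graph at time $t$ is the support of $A^t$.

Let $Z^t=(X^t,X^{t-1})\in\mathbb R^{2p}$ and $\Gamma^t=\mathrm{Cov}(Z^t)$. Two blocks of $\Gamma^t$ determine the network:

$$\Sigma^t=\mathbb E\,X^{t-1}(X^{t-1})^\top,\qquad \Phi^t=\mathbb E\,X^t(X^{t-1})^\top=A^t\Sigma^t.$$

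We write $\|\cdot\|$ for the operator norm, $\operatorname{avg}_t$ for the average over $t=1,\dots,T$, and $d=s\log(ep/s)$.

## 3 A New Formalism: Networks with Recurring Themes

For a sequence of matrices $B=(B^1,\dots,B^T)$, its *unfolding* is the matrix whose $t$-th row is $\mathrm{vec}(B^t)/\sqrt{Tp}$. We write $\langle B,B'\rangle$, $|B|_F$, $|B|_{\rm op}$ and $|B|_*$ for the inner product and the Frobenius, operator and nuclear norms of unfoldings. Our loss is the mean squared error per node,

$$|\hat A-A|_F^2=\operatorname{avg}_t\|\hat A^t-A^t\|_F^2/p.$$

In place of smoothness we assume $|A|_*\le N$. This condition ignores the order of the time points. If $\|A^t\|\le L$ for all $t$, it covers the following three examples.

* **Switching.** Each $A^t$ is one of $K$ unknown networks, in any order. Then $|A|_*\le L\sqrt K$.
* **Mixing.** $A^t=\sum_{k\le K}w_k(t)B_k$ with arbitrary weights. Again $|A|_*\le L\sqrt K$. Interpolation between anchor networks, as simulated in [1], is a special case.
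* **Drift, in any order.** The networks can be listed so that the Frobenius distances between consecutive ones sum to at most $\ell\sqrt p$. Each increment contributes a rank-one term to the unfolding, so $|A|_*\le L+\ell$.

## 4 Estimating the Networks

The inputs are bounds $s,N,L$ and an accuracy $\varepsilon$. Let $b=\lceil C\log(2pT)\rceil$, where $C$ and the constant $\kappa$ below are large enough in terms of $L$. Let $\lambda=\varepsilon^{10}/N^8$.

**Learning the kernel.** Define

$$Q_{t\tau}=p^{-1}\big((Z^t)^\top Z^\tau\big)^2\,\mathbf 1\{|t-\tau|>b\}.$$

This estimates the similarity $G_{t\tau}=\operatorname{tr}(\Gamma^t\Gamma^\tau)/p$, with noise that stays bounded as $p$ grows. Let $\hat G$ be the Frobenius projection of $Q$ onto the positive semidefinite matrices with diagonal entries at most $\kappa$. Set

$$W=\hat G(\hat G+\lambda TI)^{-1},\qquad \hat\Gamma^t=\sum_\tau W_{t\tau}Z^\tau(Z^\tau)^\top.\tag{2}$$

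Let $\hat\Sigma^t$ and $\hat\Phi^t$ be the corresponding blocks of $\hat\Gamma^t$.

**Solving the reweighted moment equations.** Let $\mathcal C$ be the set of sequences $B$ such that $|B|_*\le N$, every $\|B^t\|\le L$, and every row of every $B^t$ has $\ell_1$ norm at most $L\sqrt s$. With products taken at each time point, $\hat A$ is any solution, to additive accuracy $\varepsilon$, of

$$\min_{B\in\mathcal C}\ \max_{B'\in\mathcal C}\ \langle B\hat\Sigma-\hat\Phi,\ B'\rangle.\tag{3}$$

The main difficulty is that $\Gamma^t$ depends on the whole history. With $K$ themes, the last $k$ steps can produce $K^k$ different covariances, so times with the same network need not look alike. We therefore do not try to show that $\hat\Gamma^t$ is close to $\Gamma^t$. We show that the smoothing bias is small in $|\cdot|_{\rm op}$, and that (3) tests it only against sequences of approximately low rank.

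**Resolving single time points.** Cut time into stretches of length $\lceil\varepsilon T\rceil$. For each stretch, apply (2) and (3), with parameters $2N$ and $\varepsilon^2$, to the pairs $Z^\tau$ at distance more than $b$ from it. For $t$ in the stretch, let $\tilde A^t$ be the matrix $B$, among the resulting $\hat A^\tau$, that minimizes $\|X^t-BX^{t-1}\|_2$.

**Refining the rate.** Suppose the nonzero singular values of the unfolding of $A$ are at least $\sigma$. Let $K$ be the number of singular values of $\hat A$ above $\sigma/2$. Collect the corresponding left singular vectors in $\hat u(t)\in\mathbb R^K$, scaled so that $\operatorname{avg}_t\hat u\hat u^\top=I$.

For weights $w(t)\in\mathbb R^K$ and matrices $M=(M_1,\dots,M_K)$, write $(w\cdot M)^t=\sum_lw_l(t)M_l$ and

$$[w]_2^2=\operatorname{avg}_t\|w(t)\|_2^2,\qquad [M]_2^2=\frac1p\sum_l\|M_l\|_F^2,\qquad [M]_1=\frac1p\sum_{l,i,j}|(M_l)_{ij}|.$$

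Let $\mathcal D$ be the convex set of pairs $(w,M)$ with $\operatorname{avg}_t\hat uw^\top=I$, $[w-\hat u]_2\le\gamma$, $\max_t\|w(t)\|_2\le2L/\sigma$, and all rows of all $M_l$ of $\ell_1$ norm at most $L\sqrt s$. Put

$$f(w,M)=\frac1{2p}\operatorname{avg}_t\|X^t-(w\cdot M)^tX^{t-1}\|_2^2.$$

We output $\check A=w\cdot M$ for any $\theta=(w,M)\in\mathcal D$ such that

$$\nabla f(\theta)^\top(\theta-\theta')+\mu([M]_1-[M']_1)\le1/p\quad\text{for all }\theta'=(w',M')\in\mathcal D.\tag{4}$$

Here $\gamma$ is a small constant and $\mu$ is a large constant times $\sqrt{\log(ep)/T}$.

## 5 Optimization

The projection defining $\hat G$ is a semidefinite program. Problem (3) is convex even when some weights $W_{t\tau}$ are negative, because its objective is a maximum of affine functions of $B$. Its inner maximization is again a semidefinite program.

A point satisfying (4) is found by conditional gradient steps. The largest value $g$ of the left side of (4) is computed by a convex program. Moving a fraction $\alpha$ toward the maximizer lowers $f+\mu[M]_1$ by at least $\alpha g-\alpha^2H/2$, where $H$ bounds the Hessian of $f$ on $\mathcal D$ times the squared diameter of $\mathcal D$. Both $H$ and the initial objective are polynomial in $p$, $T$ and the largest observation. Hence polynomially many steps give $g\le1/p$.

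---
**Algorithm 1**

1. Compute $Q$, $\hat G$ and the kernel $W$ in (2).
2. Solve (3) to obtain $\hat A$.
3. For single time points, repeat steps 1–2 with each stretch held out and select $\tilde A^t$.
4. For the refined rate, solve (4) to obtain $\check A$.

---

## 6 Statistical Properties

Below, $C$ and $c$ are positive constants depending only on $L$, and $a$ is a universal constant.

**Theorem 1.** *Let $L\ge2$, $N\ge1$ and $1\le s\le p$, and suppose that:*

1. *All eigenvalues of all $\Omega^t$ lie in $[1/L,L]$.*
2. *$\|A^tA^{t-1}\cdots A^{t-k+1}\|\le Le^{-k/L}$ for $1\le k\le t\le T$.*
3. *Every row of every $A^t$ has at most $s$ nonzero entries.*
4. *$|A|_*\le N$.*

*If $0<\varepsilon\le1/6$ and*

$$T\ge C(N/\varepsilon)^a\,s\log(ep/s),\qquad p\ge C(N/\varepsilon)^a,\tag{5}$$

*then $|\hat A-A|_F^2\le C\varepsilon$ with probability at least $1-C\varepsilon$.*

There is no condition on incoherence, dwell times or separation of themes. If all nonzero weights have magnitude at least $\alpha/\sqrt s$, thresholding $\hat A^t$ at half that level gives on average at most $4C\varepsilon\alpha^{-2}sp$ wrong edges per time point.

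Call a time $t$ *recurrent* if $\|A^\tau-A^t\|_F^2\le\varepsilon p$ for at least $4\varepsilon T$ values of $\tau$, located anywhere in the series.

**Theorem 2.** *Assume the hypotheses of Theorem 1, with $a$ and $C$ enlarged, and $p\ge\varepsilon^{-1}\log(T/\varepsilon)$. With probability at least $1-C\varepsilon$, we have $\|\tilde A^t-A^t\|_F^2\le C\varepsilon p$ simultaneously for all recurrent $t$.*

**Corollary 1.** *Assume conditions 1–3. Suppose $A^t$ switches arbitrarily among $K$ networks, each used at least $\pi T$ times, with pairwise Frobenius distances at least $\Delta\sqrt p$. Given $\delta\in(0,1)$, put $N=L\sqrt K$ and $\varepsilon=c\min(\pi,\Delta^2,\delta)$, and assume the size conditions of Theorem 2. Then, in polynomial time and with probability at least $1-\delta$, the time points are partitioned by theme with no error. If also all nonzero weights exceed $C\sqrt{s\log(ep)/(\pi T)}$ in magnitude, the graph is recovered exactly at every time point.*

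**Theorem 3.** *Assume conditions 1–3, and suppose all nonzero singular values of the unfolding of $A$ are at least $\sigma\in(0,1]$. For each $\delta\in(0,1)$ there are tuning constants and a constant $C'$, depending only on $L,\sigma,\delta$, with the following property. If $T\ge C's\log(ep)$ and $p\ge C'$, then with probability at least $1-\delta$,*

$$|\check A-A|_F^2\le C'\left(\frac{s\log(ep)}T+\frac1p\right).$$

**Theorem 4.** *There is a universal $c_0>0$ such that, for all $T$, all $1\le s\le p$ and every estimator $\bar A$, some model (1) satisfies*

$$\mathbb P\left[|\bar A-A|_F^2\ge c_0\min\left\{1,\ \frac{s\log(ep/s)}T+\frac1p\right\}\right]\ge c_0.$$

*This model has $\Omega^t=I$, $\|A^t\|\le1/2$, $s$-sparse rows, and a rank-one unfolding with singular value in $[1/6,1/2]$.*

These models satisfy conditions 1–4. So Theorem 3 is minimax optimal when $\sigma\le1/6$ and $s\le p^{1-c}$. Letting $\varepsilon\to0$ slowly in Theorem 1 and comparing with Theorem 4 gives the exact condition for consistency.

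**Corollary 2.** *Fix $L\ge2$ and $N\ge1$. Uniformly consistent estimation under conditions 1–4 is possible if and only if $p\to\infty$ and $T/(s\log(ep/s))\to\infty$. Whenever it is possible, it is possible in polynomial time.*

## 7 Conclusion

For sparse, stable Gaussian TV-DBNs of bounded nuclear norm, temporal smoothness is unnecessary. A large number of nodes reveals which observations should be pooled, and the series then needs only the same order of length as for a static network. The results are theoretical. The exponent $a$ in our proof is large, and the semidefinite programs would need faster solvers at genome scale. We have not determined the optimal dependence on $N$ and $\varepsilon$ outside the setting of Theorem 3.

## Appendix A: Basic Estimates

We use the Hanson–Wright inequality [19]: for a standard Gaussian vector $g$, a matrix $H$ and $x\ge0$,

$$\mathbb P\big[|g^\top Hg-\operatorname{tr}H|>C(\|H\|_F\sqrt x+\|H\|x)\big]\le2e^{-x}.$$

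By condition 2, the linear map from $(\xi^t)_t$ to $(X^t)_t$ has norm at most $C$. Its inverse has norm at most $1+L$. So the covariance of $(X^0,\dots,X^T)$ has spectrum in $[c,C]$, and the stacked vector $(Z^t)_t$ has covariance of norm at most $C$. Also $\Sigma^t\succeq I/L$. The matrix $G$ is a Gram matrix, and we choose $\kappa$ so that $G_{tt}\le\kappa$.

For $t>\tau$ we have $\mathrm{Cov}(X^t,X^\tau)=A^t\cdots A^{\tau+1}\mathrm{Cov}(X^\tau)$, of norm at most $Ce^{-(t-\tau)/L}$. The Kullback–Leibler divergence between centered Gaussians with spectra in $[c,C]$ is at most a constant times the squared Frobenius distance of their covariances. Deleting the covariances between $Z^t$ and the observations in $(Z^\tau)_{|\tau-t|>b}$ therefore costs divergence at most $Cpe^{-2b/L}$. Pinsker's inequality gives:

**(I)** The joint law of $Z^t$ and $(Z^\tau)_{|\tau-t|>b}$ is within $(2pT)^{-4}$ in total variation of the product of the two marginals.

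**Lemma 1.** $\mathbb E\|Q-G\|^4\le CT^4(b/T+p^{-2})$.

*Proof.* Put $E=Q-G$. For $|t-\tau|>b$, the Gaussian quadratic form $(Z^t)^\top Z^\tau/\sqrt p$ has bounded mean and variance, hence bounded moments of each fixed order. So every entry of $E$ has bounded moments. The same holds if the vectors are made independent. Now

$$\|E\|^4\le\operatorname{tr}E^4=\sum_{t_1,\dots,t_4}E_{t_1t_2}E_{t_2t_3}E_{t_3t_4}E_{t_4t_1}.$$

At most $CbT^3$ terms have two indices within distance $b$. Each has bounded expectation.

In any other term, (I) and Cauchy–Schwarz let us treat the four vectors as independent, at a cost of $Cp^{-2}$. Condition on $y=Z^{t_2}$ and $z=Z^{t_4}$. The expectation splits into a factor for $t_1$ and a factor for $t_3$. With $\Gamma=\Gamma^{t_1}$, the first factor is

$$2\left(\frac{y^\top\Gamma z}p\right)^2+\left(\frac{y^\top\Gamma y}p-G_{t_1t_2}\right)\left(\frac{z^\top\Gamma z}p-G_{t_1t_4}\right).$$

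Each bracket is a centered Gaussian quadratic form of variance at most $C/p$. So this factor has root mean square at most $C/p$, and so does the other. The term has expectation at most $Cp^{-2}$. ∎

For an integer $1\le k\le p$, let $d_k=k\log(ep/k)\ge\log(ep)$. Let $\|R\|_{(k)}$ be the supremum of $x^\top Ry$ over vectors $x,y$ with $\ell_2$ norm at most $1$ and $\ell_1$ norm at most $\sqrt k$. By scaling,

$$|x^\top Ry|\le\|R\|_{(k)}\big(\|x\|_2^2+\|x\|_1^2/k\big)^{1/2}\big(\|y\|_2^2+\|y\|_1^2/k\big)^{1/2}.\tag{6}$$

**Lemma 2.** *(a) For fixed $u\in\mathbb R^T$ and $r\ge0$, with probability at least $1-e^{-r}$,*

$$\Big\|\sum_tu_t\big(Z^t(Z^t)^\top-\Gamma^t\big)\Big\|_{(k)}\le C\big(\|u\|_2\sqrt{d_k+r}+\|u\|_\infty(d_k+r)\big).$$

*(b) With probability at least $1-1/p$, simultaneously for all $u\in\mathbb R^T$,*

$$\Big\|\sum_tu_tZ^t(Z^t)^\top\Big\|_{(k)}\le C\big(\sqrt T\|u\|_2+d_k\|u\|_\infty\big).$$

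*Proof.* (a) The admissible vectors lie in twice the convex hull of the $k$-sparse unit vectors [20, Lemma 3.1]. Taking a $1/4$-net on each support reduces the supremum, up to a constant factor, to $e^{Cd_k}$ pairs of unit vectors. For each pair, the sum is a centered quadratic form in a standard Gaussian vector. Its matrix has Frobenius norm at most $C\|u\|_2$ and operator norm at most $C\|u\|_\infty$. Apply Hanson–Wright and a union bound.

(b) Let $\phi(m)=m\log(eT/m)$ and $\phi(0)=0$. This function increases on $[0,T]$, and there are at most $e^{\phi(m)}$ sets of $m$ time points. Apply (a) to their indicators with $r=2\phi(m)+d_k$. The total failure probability is at most $e^{-d_k}\sum_{m\ge1}e^{-m}\le1/p$.

On the remaining event, take admissible $x,y$ and put $h_t=((x^\top Z^t)^2+(y^\top Z^t)^2)/2$. Any $m$ of the $h_t$ sum to at most $C(\phi(m)+d_k)$. Let $m_0\le T$ be the largest integer with $\phi(m_0)\le d_k$. The $m_0$ largest values sum to at most $Cd_k$. For $m>m_0$, the $m$-th largest is at most $C\log(eT/m)$, so the squares of these remaining values sum to at most $CT$. Hence $\sum_t|u_t|h_t\le C(d_k\|u\|_\infty+\sqrt T\|u\|_2)$. ∎

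**Lemma 3.** *For $B,B'\in\mathcal C$ and $\rho>0$, the sequence $H^t=(B^t)^\top B'^t$ can be written as $H_1+H_2$, with $|H_1|_*\le L^2N^2/\rho^2$ and $|H_2|_F\le L\sqrt{N\rho}$.*

*Proof.* Write the singular value decomposition as $B^t=\sum_lu_l(t)M_l$. Here the $u_l$ are orthonormal under $\operatorname{avg}_t$, and the $M_l$ are orthogonal with $\|M_l\|_F=\sigma_l\sqrt p$. We have $M_l=\operatorname{avg}_tu_l(t)B^t$, and therefore

$$\|M_l\|\le L,\qquad\sum_l\sigma_l^2u_l(t)^2=\|B^t\|_F^2/p\le L^2.\tag{7}$$

Let $H_1$ collect the terms $u_l(t)M_l^\top B'^t$ with $\sigma_l\ge\rho$. There are at most $N/\rho$ of them. Each is obtained from the unfolding of $B'$ by multiplying on the left by $\mathrm{diag}(u_l)$, of norm at most $L/\rho$, and on the right by a matrix of norm at most $L$. So each has nuclear norm at most $L^2N/\rho$. For the remaining terms, $|H_2|_F^2\le L^2\sum_{\sigma_l<\rho}\sigma_l^2\le L^2N\rho$. ∎

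## Appendix B: Proof of Theorem 1

Let $W_0=G(G+\lambda TI)^{-1}$ and $\bar\Gamma^t=\sum_\tau(W_0)_{t\tau}\Gamma^\tau$. Both are deterministic.

**The learned kernel is close to $W_0$.** The matrix $G$ belongs to the convex set onto which $Q$ is projected. Both $G$ and $\hat G$ have nuclear norm at most $\kappa T$. Hence

$$\|\hat G-G\|_F^2\le\operatorname{tr}\big((Q-G)(\hat G-G)\big)\le2\kappa T\|Q-G\|.$$

The identity $W-W_0=\lambda T(G+\lambda TI)^{-1}(\hat G-G)(\hat G+\lambda TI)^{-1}$ gives $\|W-W_0\|_F\le\|\hat G-G\|_F/(\lambda T)$. By Lemma 1 and Markov's inequality, with probability at least $1-\varepsilon$,

$$\|W-W_0\|_F\le C\lambda^{-1}\big((b/T+p^{-2})/\varepsilon\big)^{1/8}\le\varepsilon.\tag{8}$$

The last step uses $b/T\le C(d/T+T^{-1/2})$ and (5), with $a$ large enough.

**Sampling error.** We have $0\preceq W\preceq\hat G/(\lambda T)$, and likewise for $W_0$. So all entries of both matrices are at most $\kappa/(\lambda T)$ in magnitude. Since $W_0^2\preceq W_0$, each row of $W_0$ has squared $\ell_2$ norm at most $\kappa/(\lambda T)$. Write

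$$\hat\Gamma^t-\bar\Gamma^t=\sum_\tau(W-W_0)_{t\tau}Z^\tau(Z^\tau)^\top+\sum_\tau(W_0)_{t\tau}\big(Z^\tau(Z^\tau)^\top-\Gamma^\tau\big).$$

Lemma 2(b) applies to the data-dependent weights in the first sum. By Cauchy–Schwarz, the average over $t$ of its $\|\cdot\|_{(s)}$ norm is at most $C(\|W-W_0\|_F+d/(\lambda T))$. By Lemma 2(a), the second sum has expected norm at most $C(\sqrt{d/(\lambda T)}+d/(\lambda T))$. Under (5) we have $d/(\lambda T)\le\varepsilon^4$. So (8) and Markov's inequality give, with probability at least $1-C\varepsilon$,

$$\operatorname{avg}_t\|\hat\Gamma^t-\bar\Gamma^t\|_{(s)}\le C\varepsilon.\tag{9}$$

**Bias.** Let $R=\Gamma-\bar\Gamma$. The Gram matrix of the rows of its unfolding is $(I-W_0)(G/T)(I-W_0)$. The eigenvalues of this matrix are $x\lambda^2/(x+\lambda)^2$, where $x$ ranges over the eigenvalues of $G/T$. Hence

$$|R|_{\rm op}\le\sqrt\lambda,\qquad|R|_F\le\sqrt\kappa.\tag{10}$$

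The same bounds hold for its blocks $\Sigma-\bar\Sigma$ and $\Phi-\bar\Phi$.

**Combining the bounds.** For $B,B'\in\mathcal C$ put

$$F(B,B')=\langle B\Sigma-\Phi,B'\rangle=\langle\Sigma,B^\top B'\rangle-\langle\Phi,B'\rangle.$$

Define $\bar F$ and $\hat F$ in the same way from $\bar\Gamma$ and $\hat\Gamma$. The rows of $B^t/L$ and $B'^t/L$, and the coordinate vectors, are admissible in $\|\cdot\|_{(s)}$. Summing over rows and using (9) gives $|\hat F-\bar F|\le C\varepsilon$. By (10) and Lemma 3 with $\rho=\varepsilon^2/N$,

$$|\bar F-F|\le C\sqrt\lambda\,(N+N^4/\varepsilon^4)+C\varepsilon\le C\varepsilon.$$

Both bounds are uniform over $\mathcal C\times\mathcal C$.

Now $A\in\mathcal C$ and $F(A,\cdot)=0$. By the definition of $\hat A$, it follows that $F(\hat A,B')\le C\varepsilon$ for every $B'\in\mathcal C$. Since $\mathcal C$ is convex and symmetric, we may take $B'=(\hat A-A)/2$. Then

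$$L^{-1}|\hat A-A|_F^2\le\langle(\hat A-A)\Sigma,\hat A-A\rangle\le C\varepsilon.\qquad∎$$

## Appendix C: Proofs of Theorem 2 and Corollary 1

**Theorem 2.** The preceding proof applies to the pairs $Z^\tau$ in any fixed set of at least $T/2$ times, with averages taken over that set. Lemmas 1 and 2 restrict to such a set, and the nuclear norm of the restricted sequence is at most $2N$.

Each held-out run omits at most $\lceil\varepsilon T\rceil+2b\le3\varepsilon T$ times, and there are at most $2/\varepsilon$ runs. So with probability at least $1-C\varepsilon$, every run satisfies $\sum_\tau\|\hat A^\tau-A^\tau\|_F^2\le C\varepsilon^2Tp$. If $t$ is recurrent, its run retains at least $\varepsilon T$ of the recurrences. For one of them,

$$\|\hat A^\tau-A^t\|_F^2\le C\varepsilon p.\tag{11}$$

Fix $t$. By (I), at a cost of $(2pT)^{-4}$ in probability we may treat the candidates as independent of $Z^t$. For a candidate $B$, put $D=B-A^t$. Then

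$$\|X^t-BX^{t-1}\|_2^2-\|\xi^t\|_2^2=\|DX^{t-1}\|_2^2-2(\xi^t)^\top DX^{t-1}.$$

This Gaussian quadratic form has mean between $c\|D\|_F^2$ and $C\|D\|_F^2$. Since $\|D\|\le2L$, its matrix has Frobenius norm at most $C\|D\|_F$ and operator norm at most $C$. By Hanson–Wright, it deviates from its mean by at most half the mean plus $C\log(T/\varepsilon)$, except with probability $\varepsilon/T^2$.

A union bound over candidates and times gives

$$\|\tilde A^t-A^t\|_F^2\le C\min_\tau\|\hat A^\tau-A^t\|_F^2+C\log(T/\varepsilon)$$

for all $t$. Combine this with (11). ∎

**Corollary 1.** For small enough $c$, every time is recurrent, and Theorem 2 gives $\|\tilde A^t-A^t\|_F\le\Delta\sqrt p/5$ for all $t$. Two times then share a theme exactly when their estimates are within $\Delta\sqrt p/2$.

Each true class is a fixed set of $n\ge\pi T$ times. By Lemma 2(a) and (6), its sample covariance $S$ satisfies $h^\top Sh\ge\|h\|_2^2/(2L)$ whenever $\|h\|_1\le4\sqrt s\|h\|_2$. By Hanson–Wright, all class averages of $\xi_i^tX_j^{t-1}$ are at most $m=C\sqrt{\log(ep)/n}$ in magnitude. These bounds hold for all classes except with probability $2K/p\le\varepsilon$.

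Under these two bounds, the lasso with penalty $2m$ has $\ell_2$ error at most $12L\sqrt s\,m$ in every row [21, Theorem 7.13]. Thresholding just above this level recovers the supports. ∎

## Appendix D: Proof of Theorem 3

In this appendix $C$ and $c$ may also depend on $\sigma$. Let $\nu=\sqrt{\log(ep)/T}\le1$.

**Lemma 4.** *Let $V^1,\dots,V^T\in\mathbb R^p$ be centered and jointly Gaussian with the data, with stacked covariance of norm at most $C$. Let $\mathcal E$ be the set of $p\times p$ matrices with $\nu\sum_{ij}|E_{ij}|+\|E\|_F\le p$. Then*

$$\mathbb E\sup_{E\in\mathcal E}\ \frac1p\operatorname{avg}_t\big|(V^t)^\top EX^{t-1}-\mathbb E\,(V^t)^\top EX^{t-1}\big|\le C.$$

*Proof.* For signs $z\in\{\pm1\}^T$, put $q(V,X)=p^{-1}\operatorname{avg}_tz_t(V^t)^\top EX^{t-1}$. We must bound $\mathbb E\sup_{z,E}(q-\mathbb Eq)$.

Let $(V',X')$ be an independent copy, and put $V_\pm=(V\pm V')/\sqrt2$ and $X_\pm=(X\pm X')/\sqrt2$. Then

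$$q(V,X)-q(V',X')=q(V_+,X_-)+q(V_-,X_+).$$

The pairs $(V_+,X_+)$ and $(V_-,X_-)$ are independent copies of $(V,X)$. By Jensen's inequality, it suffices to bound $2\,\mathbb E\sup_{z,E}q(V',X)$.

Let $k=\min(p,\lfloor\nu^{-2}\rfloor)$ and $\Lambda=\|\operatorname{avg}_tZ^t(Z^t)^\top\|_{(k)}$. Since $d_k\le T$, Lemma 2(a) gives $\mathbb E\Lambda\le C$. Condition on $X$ and fix $z$. Each $\operatorname{avg}_tz_tV_i'^tX_j^{t-1}$ is Gaussian with variance at most $C\Lambda/T$. Their maximum magnitude has expectation at most $C\nu\sqrt\Lambda$, so the conditional mean of $\sup_Eq$ is at most $C\sqrt\Lambda$.

By (6), $\operatorname{avg}_t\|EX^{t-1}\|_2^2\le C\Lambda p^2$ on $\mathcal E$. So each $q$ has conditional variance at most $C\Lambda/T$. By Gaussian concentration, $\sup_Eq$ is sub-Gaussian about its mean with this variance. Maximizing over the $2^T$ choices of $z$ therefore adds at most $C\sqrt\Lambda$. ∎

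**The truth is feasible.** Since $|A|_F\le L$, the rank of $A$ is at most $L^2/\sigma^2$, and condition 4 holds with $N=L^2/\sigma$. For any constant $\gamma\le1/2$, Theorem 1 with a small constant $\varepsilon$ gives $|\hat A-A|_F\le\sigma\gamma/4$ with probability at least $1-\delta/2$. On this event $K$ is the rank of $A$. The case $K=0$ is trivial.

Write the singular value decomposition as $A=u\cdot M^0$. By (7), $\|M^0_l\|\le L$ and $\|u(t)\|_2\le L/\sigma$. Let $\Pi$ be the projection onto the span of the coordinates of $\hat u$. By the Eckart–Young theorem, $|(I-\Pi)A|_F\le2|\hat A-A|_F$, so $[(I-\Pi)u]_2\le\gamma/2$.

Put $O=\operatorname{avg}_t\hat uu^\top$. Then $\Pi u=O^\top\hat u$, and the singular values of $O$ lie in $[1/2,1]$. Define

$$w^*=O^{-\top}u=\hat u+O^{-\top}(I-\Pi)u,\qquad M_l^*=\sum_mO_{lm}M^0_m=\operatorname{avg}_t\hat u_l(t)A^t.$$

These formulas show that $w^*\cdot M^*=A$ and $(w^*,M^*)\in\mathcal D$. Each $M_l^*$ lies in the span of $K$ of the matrices $A^t$, so its rows have at most $Ks$ nonzero entries.

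**A basic inequality.** Let $(w,M)$ satisfy (4), and put

$$v=w-w^*,\quad E=M-M^*,\quad e^2=[v]_2^2+[E]_2^2,\quad D_1=v\cdot M^*+w^*\cdot E,\quad D_2=v\cdot E.$$

Then $\check A-A=D_1+D_2$, $[v]_2\le2\gamma$ and $\|v(t)\|_2\le C$. Define

$$\langle B,B'\rangle_X=\tfrac1p\operatorname{avg}_t(B^tX^{t-1})^\top B'^tX^{t-1},\qquad\Xi(B)=\tfrac1p\operatorname{avg}_t(\xi^t)^\top B^tX^{t-1}.$$

With $\theta'=(w^*,M^*)$, the gradient term in (4) equals $\langle D_1+D_2,D_1+2D_2\rangle_X-\Xi(D_1+2D_2)$. Therefore

$$\tfrac12|D_1|_X^2\le3|D_2|_X^2+\Xi(D_1+2D_2)+\mu([M^*]_1-[M]_1)+1/p.\tag{12}$$

**Population curvature.** The linear constraint in $\mathcal D$ gives $\operatorname{avg}_t\hat u_l(t)D_1^t=E_l$. So $[E]_2\le|D_1|_F$. Next, $\frac\sigma2[v]_2\le|v\cdot M^*|_F\le|D_1|_F+C[E]_2$. Thus

$$\langle D_1\Sigma,D_1\rangle\ge ce^2.\tag{13}$$

It remains to compare $|D_1|_X^2$ with (13) and to bound the other random terms in (12). The matrix $O$ and its inverse have bounded norm, so we may expand $w^*$ and $M^*$ in the deterministic factors $u$ and $M^0$. Except with probability $\delta/2$, the following bounds hold for all feasible $(v,E)$.

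*Terms quadratic in $E$.* Let $k=\min(p,\lfloor\gamma^2\nu^{-2}\rfloor)$, so that $d_k\le\gamma^2T$. The rows $E_{l,i}$ have $\ell_1$ norm at most $2L\sqrt s$. For $T\ge C's\log(ep)$, this gives

$$\frac1p\sum_{l,i}\big(\|E_{l,i}\|_2^2+\|E_{l,i}\|_1^2/k\big)\le2[E]_2^2+\nu[E]_1.$$

Apply (6) and Lemma 2(b) with weights $\|v(t)\|_2^2/T$. Then $|D_2|_X^2\le C\gamma(e^2+\nu[E]_1)$. Apply (6) and Lemma 2(a) with the weights $u_l(t)u_m(t)/T$ and $r=d_k$. Then $|w^*\cdot E|_X^2$ differs from its population value by at most the same amount.

*Terms without $E$.* Consider the variables $p^{-1}(M_l^0X^{t-1})^\top M_m^0X^{t-1}$ and $p^{-1}(\xi^t)^\top M_l^0X^{t-1}$. Each has variance at most $C/p$. By Markov's inequality, the time averages of their squared fluctuations are at most $C/(\delta p)$. Since $v$ is bounded, Cauchy–Schwarz bounds both $|\Xi(v\cdot M^*)|$ and the fluctuation of $|v\cdot M^*|_X^2$ by $C\delta^{-1}e/\sqrt p$.

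*Terms linear in $E$.* These are $\Xi(w^*\cdot E)$, $\Xi(D_2)$ and the fluctuation of $\langle v\cdot M^*,w^*\cdot E\rangle_X$. Each is a time average, with bounded coefficients, of the centered forms in Lemma 4, where $V^t=\xi^t$ or $V^t=M_l^0X^{t-1}$. By homogeneity and Markov's inequality, each is at most $C\delta^{-1}(\nu[E]_1+e/\sqrt p)$ in magnitude.

**Conclusion.** Choose $\gamma$ so small that the terms $C\gamma e^2$ are absorbed by (13). Choose $\mu=C\delta^{-1}\nu$ large enough to dominate all multiples of $\nu[E]_1$. Then (12) becomes

$$ce^2\le\mu\big([E]_1+[M^*]_1-[M]_1\big)+C\delta^{-1}e/\sqrt p+1/p.$$

The bracket is at most twice the $[\cdot]_1$ norm of $E$ restricted to the support of $M^*$. That support has at most $K^2sp$ entries, so the bracket is at most $2K\sqrt s\,e$. Hence $e^2\le C'(s\nu^2+1/p)$. Finally, $|\check A-A|_F=|v\cdot M^*+w\cdot E|_F\le Ce$. ∎

## Appendix E: Proof of Theorem 4

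Here all constants are universal. If $\Omega^t=I$ and $\|A^t\|\le1/2$, then $\Sigma^t\preceq\frac43I$. By the chain rule, the Kullback–Leibler divergence between two such models is at most $\sum_t\|A^t-A'^t\|_F^2$.

**The term $1/p$.** Take $A^t=w_tI$ with $w_t\in\{\frac14,\frac14+\frac1{4\sqrt p}\}$. Changing one $w_t$ costs divergence at most $1/16$. Round an estimator to the nearest such sequence, which increases its loss by a factor of at most $4$. By Assouad's lemma [23], for some sequence the expected fraction of wrong $w_t$ is at least $c$. That fraction is at most $1$, so it exceeds $c/2$ with probability at least $c/2$. The loss of the rounded estimator is this fraction divided by $16p$.

This also proves the theorem for bounded $p$, so assume from now on that $p$ is large.

**The term $d/T$.** Let $p'=\lfloor p/2\rfloor$, $s'=\min(s,p')$ and $m=\lfloor p'/s'\rfloor$. At most $2^m\lfloor m/2\rfloor!$ permutations of $m$ letters agree with a given one in at least half of the positions. Greedy selection for large $m$, and the pair $\{0,I\}$ for small $m$, therefore give an alphabet of at least $e^{cm\log(em)}$ zero–one $m\times m$ matrices. These have row and column sums at most $1$ and pairwise Hamming distance at least $m/2$.

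Fill an $s'\times s'$ array of blocks with the words of a Gilbert–Varshamov code over this alphabet, of relative distance $1/8$. This gives at least $e^{cpd}$ patterns with row and column sums at most $s'$ and pairwise Hamming distance at least $cps'$.

Every bipartite graph of maximum degree at most $s'$ has a signing whose adjacency matrix has norm at most $2\sqrt{s'}$ [22]. Sign each pattern in this way and pad it with zeros to a $p'\times p'$ matrix $P$. For $0<\eta\le1$, consider the static networks

$$A^t=\mathrm{diag}\left(\tfrac14I_{p-p'},\ \frac{\eta}{4\sqrt{s'}}P\right).$$

They have all the properties stated in the theorem. Their pairwise losses are at least $c\eta^2$, and their pairwise divergences are at most $T\eta^2p$. Take $\eta^2=c'\min(1,d/T)$ with $c'$ small. Fano's inequality [23] shows that every estimator has loss at least $c\eta^2/4$ with probability at least $1/2$ under one of these models. The larger of the two lower bounds gives the theorem. ∎
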